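# The Number of Strongly Stationary Vertices under the Best Diagonal Majorizer

Claude

*Autonomous unpublished manuscript*

**Abstract** Strong stationarity is an optimality condition that Beck and Pan associated with a majorizer of the objective function. We determine how restrictive it can be made, in the worst case, by a diagonal quadratic majorizer of a quadratic function over $[-1,1]^n$. We assume that adjacent vertices have different objective values, and write $M_n=\binom{n}{\lfloor n/2\rfloor}$. On MAXCUT instances with nonnegative weights, both diagonal majorizers of Beck and Pan leave all $2^n$ vertices strongly stationary. For large $n$, we show that every instance has a diagonal majorizer that leaves at most $5.89M_n$ vertices, and that on some MAXCUT instances every diagonal majorizer leaves at least $5.82M_n$. For problems of average degree at most $\Delta$ we obtain an exponentially small fraction of the vertices, with an exponent that is sharp as $\Delta\to\infty$. This also gives the optimal leading constant in a bound of Hastings on the number of local optima.

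## 1 Introduction

We study the box-constrained problem

$$\min\{f(\mathbf x):=\mathbf x^T\mathbf Q\mathbf x+2\mathbf b^T\mathbf x:\ \mathbf x\in[-1,1]^n\},\tag{1}$$

where $\mathbf Q$ is symmetric. Every diagonal matrix $\Lambda\succeq\mathbf Q$ defines a *diagonal majorizer*

$$h_\Lambda(\mathbf y,\mathbf x):=f(\mathbf x)+\nabla f(\mathbf x)^T(\mathbf y-\mathbf x)+(\mathbf y-\mathbf x)^T\Lambda(\mathbf y-\mathbf x).$$

Beck and Pan [1] call $\mathbf x$ *strongly stationary* if it minimizes $h_\Lambda(\cdot,\mathbf x)$ over the box. They show that this condition implies stationarity, and that it holds at global minimizers and at accumulation points of the exact and inexact majorization-minimization methods.

Let $N(\Lambda)$ be the number of strongly stationary points in $\{-1,1\}^n$. Two choices of $\Lambda$ are proposed in [1, Example 9]: $\lambda_{\max}(\mathbf Q)\mathbf I$, and a feasible matrix of minimal trace. On the two concave problems of [1, Example 12], both give far fewer strongly stationary vertices than stationary ones. We ask how small $N(\Lambda)$ can be guaranteed to be when $\Lambda$ is chosen as well as possible.

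Some nondegeneracy is needed, since all vertices are optimal when $\mathbf Q=-\mathbf I$ and $\mathbf b=\mathbf 0$. We assume that adjacent vertices have different values. Table 1 lists our results under this assumption. Recall that $M_n\sim2^n\sqrt{2/(\pi n)}$.

**Table 1** Worst-case number of strongly stationary vertices.

| Choice of $\Lambda$ | Worst case of $N(\Lambda)$ | Reference |
|---|---|---|
| Either choice of [1] | $2^n$ | Example 1 |
| Best choice, $n\to\infty$ | at least $(3+2\sqrt2-o(1))M_n$ | Theorem 1 |
| Best choice, $n\to\infty$ | at most $(753/128+o(1))M_n$ | Theorem 2 |
| Best choice, average degree at most $\Delta$, $\Delta$ large | at most $2^n\big((\ln\Delta)^8/\sqrt\Delta\big)^{n/\Delta}$ | Theorem 3 |

The constants $3+2\sqrt2=5.828\ldots$ and $753/128=5.882\ldots$ differ by less than one percent. The lower bounds use concave quadratic forms, which is the setting of [1, Example 12]. The upper bounds do not require concavity.

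The closest earlier work counts *strict flip minimizers*, that is, vertices that are strictly better than all adjacent ones. Spink [7] proved that a quadratic function has at most $M_n$ of them. For average degree at most $\Delta$, Hastings [5] proved the bound $2^{n(1-\kappa\log_2(\lambda\Delta)/\Delta)}$ with constants $\lambda>0$ and $0<\kappa<1/2$, and noted that disjoint cliques rule out $\kappa>1/2$. These results do not bound $N(\Lambda)$: a problem with two strict flip minimizers can have $N(\Lambda)\ge(1-1/n)M_n$ for every $\Lambda$ (Example 3). Our upper bounds do apply to strict flip minimizers, and Theorem 3 gives every $\kappa<1/2$ for large $\Delta$.

From [5] we take the idea of choosing weakly coupled coordinates whose signs are usually forced by the remaining ones. On its own, this argument loses logarithmic factors. To remove them, we show that only matrices that are approximately of rank one matter, and we treat these with diagonal entries that grow geometrically. The reduction uses a two-dimensional Littlewood-Offord inequality, in the manner of Tao and Vu [8].

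Section 2 characterizes strongly stationary vertices and collects our tools. Section 3 proves the lower bound, Section 4 constructs a nearly optimal majorizer, and Section 5 treats sparse problems.

**Notations.** We write $[n]=\{1,\ldots,n\}$ and $\beta_n=2^{-n}M_n$, and $\mathbf e$ is the all-ones vector. Unless stated otherwise, $\mathbb P$ and $\mathbb E$ refer to a uniformly random $\mathbf x\in\{-1,1\}^n$. The length of an interval $J$ is $|J|$.

## 2 Diagonal Majorizers

### *2.1 Strongly Stationary Vertices*

Let $\mathbf W$ be $\mathbf Q$ with its diagonal set to zero, let $\mathbf W_i$ be its $i$th row, and put

$$\ell_i(\mathbf x):=(\mathbf W\mathbf x)_i+b_i.$$

Flipping the $i$th sign of a vertex $\mathbf x$ changes $f$ by $-4x_i\ell_i(\mathbf x)$. Our nondegeneracy condition is therefore the following.

**Assumption 1 (no ties).** *$\ell_i(\mathbf x)\ne0$ for all $i\in[n]$ and $\mathbf x\in\{-1,1\}^n$.*

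It holds for every $\mathbf Q$ and almost every $\mathbf b$. When $n\ge2$, it also holds for $\mathbf b=\mathbf 0$ and almost every $\mathbf Q$.

**Definition 1.** A vector $\mathbf d$ is **admissible** if $\operatorname{diag}(\mathbf d)\succeq\mathbf W$. A vertex $\mathbf x$ **survives** $\mathbf d$ if $x_i\ell_i(\mathbf x)\le d_i$ for all $i$. The fraction of surviving vertices is denoted by $p(\mathbf d)$.

The relation $d_i=\Lambda_{ii}-Q_{ii}$ identifies admissible vectors with diagonal matrices $\Lambda\succeq\mathbf Q$. An admissible vector satisfies $d_i\ge0$ and $d_id_j\ge W_{ij}^2$. In particular, strict flip minimizers always survive.

**Lemma 1.** *A vertex $\mathbf x$ is strongly stationary if and only if $x_i\ell_i(\mathbf x)\le\min\{d_i,-Q_{ii}\}$ for all $i$. Consequently, $N(\Lambda)\le2^np(\mathbf d)$.*

*Proof.* Write $y_i=(1-\tau_i)x_i$ with $\tau_i\in[0,2]$. Then

$$h_\Lambda(\mathbf y,\mathbf x)-f(\mathbf x)=\sum_i\tau_i\big[\Lambda_{ii}\tau_i-2Q_{ii}-2x_i\ell_i(\mathbf x)\big].$$

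This is nonnegative on the box exactly when each bracket is nonnegative at $\tau_i=0$ and at $\tau_i=2$. □

### *2.2 Examples*

*Example 1 (MAXCUT).* A *MAXCUT instance* has $W_{ij}\ge0$, $\mathbf Q=\mathbf W-\operatorname{diag}(\mathbf W\mathbf e)$ and $\mathbf b=\mathbf 0$. Thus $f(\mathbf x)=-\sum_{i<j}W_{ij}(x_i-x_j)^2$. Since $|\ell_i(\mathbf x)|\le-Q_{ii}$, such instances satisfy $N(\Lambda)=2^np(\mathbf d)$.

Here $\mathbf Q\preceq\mathbf 0$ and $\mathbf Q\mathbf e=\mathbf 0$, so $\lambda_{\max}(\mathbf Q)=0$. Moreover, $\Lambda\succeq\mathbf Q$ gives $\operatorname{tr}\Lambda=\mathbf e^T(\Lambda-\mathbf Q)\mathbf e\ge0$, with equality only if $\Lambda\mathbf e=\mathbf 0$. Both rules of [1] therefore select $\Lambda=\mathbf 0$, that is, $\mathbf d=\mathbf W\mathbf e$. Every vertex is then strongly stationary, including the empty cut.

*Example 2 (approximately minimal trace).* Fix $n\ge3$ and $C\ge1$, and let $\varepsilon=1/(7Cn^2)$. Start with the edge weights $W_{12}=n$ and $W_{1j}=W_{2j}=1$ for $j\ge3$, all other weights being zero. Add to each weight a number in $(0,\varepsilon)$ so that the resulting MAXCUT instance satisfies Assumption 1.

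The least value of $\mathbf e^T\mathbf d$ over admissible vectors is $\mathbf e^T\mathbf W\mathbf e\le7n$. If an admissible $\mathbf d$ is within a factor $C$ of this value, then $d_j\ge1/d_1\ge n\varepsilon$ for $j\ge3$. At a vertex with $x_1\ne x_2$ we have $|\ell_j(\mathbf x)|\le n\varepsilon$ for $j\ge3$, and $x_i\ell_i(\mathbf x)<0$ for $i=1,2$. Hence at least half of the vertices survive. No rule that minimizes $\mathbf e^T\mathbf d$ up to a bounded factor can guarantee a vanishing fraction.

### *2.3 Weighted Majorizers and Concentration Bounds*

Our majorizers come from the classical criterion of scaled diagonal dominance.

**Lemma 2.** *Let $T\subseteq[n]$, let $w_i>0$ for $i\in T$, and let $\varepsilon>0$. There is an admissible $\mathbf d$ with*

$$d_i\le\sum_{j\in T}|W_{ij}|\frac{w_j}{w_i}+\varepsilon\qquad(i\in T).$$

*Proof.* Set $w_j=\delta>0$ outside $T$, and set $d_i=\sum_{j=1}^n|W_{ij}|w_j/w_i$ for all $i$. Admissibility follows by summing the inequalities $2|y_iy_j|\le(w_j/w_i)y_i^2+(w_i/w_j)y_j^2$ with weights $|W_{ij}|$. The stated bound holds for small $\delta$. □

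We also use two published inequalities.

**(E)** (Erdős [2].) Suppose that at least $k$ of the real numbers $u_j$ satisfy $|u_j|\ge r>0$. If $t$ is a positive integer and $J$ is an interval with $|J|<2rt$, then $\mathbb P(\sum_ju_jx_j\in J)\le t\beta_k$.

**(H)** (Tao and Vu [8, Theorem 1.4], following Halász [4].) Let $\mathbf u_j\in\mathbb R^2$. Suppose that every line through the origin is at distance at least $1$ from at least $s$ of these vectors. Then $\sum_jx_j\mathbf u_j$ lies in any given unit disc with probability $O(1/s)$, where the constant is absolute.

## 3 A Lower Bound for All Diagonal Majorizers

**Theorem 1 (lower bound).** *For every $\varepsilon>0$ and all sufficiently large $n$, there is a MAXCUT instance satisfying Assumption 1 for which every diagonal $\Lambda\succeq\mathbf Q$ has*

$$N(\Lambda)\ge(3+2\sqrt2-\varepsilon)M_n.$$

*Proof.* Fix an integer $K\ge2$, put $R=K^2$, and let $n\to\infty$. With $G=\{1,\ldots,\lfloor\sqrt n\rfloor\}$, define

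$$v_j=1+\frac{\mathbf 1_{\{j\in G\}}+2^{-j}}{K},\qquad W_{ij}=v_iv_j\quad(i\ne j).$$

The number $K\ell_i(\mathbf x)/v_i$ is an integer plus $\sum_{j\ne i}2^{-j}x_j$. The last sum is nonzero and has absolute value less than $1$, so Assumption 1 holds.

**Step 1. A local estimate.** We claim that

$$\mathbb P(\mathbf v^T\mathbf x\in J\mid\mathbf x_T)\ge\Big(\frac{|J|}2-\frac2K-o(1)\Big)\beta_n,\tag{2}$$

uniformly over sets $T$ of $R$ indices, values of $\mathbf x_T$, and intervals $J\subseteq[-R,R]$.

Put $Z=\sum_jx_j+K^{-1}\sum_{j\in G}x_j$, so that $|Z-\mathbf v^T\mathbf x|<1/K$. Let $X$ and $Y$ count the positive coordinates in $G\setminus T$ and in $[n]\setminus(G\cup T)$, respectively. Given $\mathbf x_T$, the variable $Z$ has bounded mean, and

$$Z=z_0+\frac2K\big((K+1)X+KY\big)$$

for a constant $z_0$.

Fix $z\in[-R,R]$ in the lattice $z_0+(2/K)\mathbb Z$. The equation $Z=z$ has an integer solution $Y$ precisely when $X$ lies in a certain residue class modulo $K$. With probability $1/K+o(1)$, the variable $X$ lies in this class and within $n^{1/3}$ of its mean. The required value of $Y$ is then within $O(n^{1/3})$ of its mean. By Stirling's formula, this value has probability $(1+o(1))\beta_n$. Thus $\mathbb P(Z=z\mid\mathbf x_T)\ge(1/K-o(1))\beta_n$. After shortening $J$ by $1/K$ at each end, at least $K|J|/2-2$ lattice points remain. This proves (2).

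**Step 2. The constraint on the majorizer.** Let $\mathbf d$ be admissible, and put $t_i=(d_i+v_i^2)/v_i>0$. A vertex survives if and only if

$$x_i\,\mathbf v^T\mathbf x\le t_i\quad\text{for all }i.$$

Admissibility means that $\operatorname{diag}(v_it_i)\succeq\mathbf v\mathbf v^T$. Evaluating both forms at $(1/t_i)_i$ gives $\sum_iv_i/t_i\le1$, and hence $\sum_i1/t_i\le1$. In particular, the $j$th smallest threshold $t_{(j)}$ is at least $j$.

**Step 3. Counting.** Let $T$ index the $R$ smallest thresholds. All other thresholds exceed $R$. Therefore $\mathbf x$ survives whenever $\mathbf v^T\mathbf x$ belongs to the interval

$$J(\mathbf x_T)=\{y\in[-R,R]:x_iy\le t_i\text{ for all }i\in T\}.$$

Put $\nu(y)=\#\{i:t_i<y\}$ and $\tau_j=\min\{t_{(j)},R\}$. Since $2^{-\nu(y)}=\sum_{j>\nu(y)}2^{-j}$,

$$\tfrac12\mathbb E|J(\mathbf x_T)|=\int_0^R2^{-\nu(y)}\,dy\ge\sum_{j=1}^K2^{-j}\tau_j.$$

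Also, $\sum_{j\le K}1/\tau_j\le1+K/R=1+1/K$. By (2) and the Cauchy-Schwarz inequality,

$$\frac{p(\mathbf d)}{\beta_n}\ge\frac{\big(\sum_{j=1}^K2^{-j/2}\big)^2}{1+1/K}-\frac2K-o(1),$$

uniformly in $\mathbf d$. As $K\to\infty$, the first two terms together tend to $(1+\sqrt2)^2=3+2\sqrt2$. Choosing $K$ large completes the proof. □

A lower bound of order $M_n$ persists when the only strict flip minimizers are the global ones.

*Example 3 (two flip minimizers).* Let $n\ge3$ be odd. Put $u_j=2^{-j}$ for $j\le(n+1)/2$ and $u_j=-2^{-j}$ otherwise. The MAXCUT instance with $W_{ij}=1-u_iu_j$ for $i\ne j$ has

$$\ell_i(\mathbf x)=\sum_{j\ne i}x_j-u_i\sum_{j\ne i}u_jx_j.$$

The second term is nonzero and smaller than $1/2$ in absolute value, so Assumption 1 holds.

A strict flip minimizer must have $\mathbf e^T\mathbf x=\pm1$. Suppose that $\mathbf e^T\mathbf x=1$. Each of the $(n+1)/2$ indices with $x_i=1$ then satisfies $u_i\,\mathbf u^T\mathbf x>u_i^2$. These $u_i$ all have the same sign, so $\mathbf x=\operatorname{sgn}\mathbf u$. The only strict flip minimizers are thus $\pm\operatorname{sgn}\mathbf u$.

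Now let $\mathbf d$ be admissible, with smallest entry $d_{i_0}$. Since $d_id_{i_0}\ge(7/8)^2$ for $i\ne i_0$, all other entries exceed $1/2$. Hence every vertex with $\mathbf e^T\mathbf x=-x_{i_0}$ survives. There are $(1-1/n)M_n$ such vertices.

## 4 A Nearly Optimal Diagonal Majorizer

Throughout this section, Assumption 1 holds and $n$ is sufficiently large. All asymptotic estimates are uniform in $\mathbf Q$ and $\mathbf b$. We set

$$m=\lceil\log_2n\rceil,\qquad k=\lceil n/m^6\rceil,\qquad s=\lceil n^{3/4}\rceil,\qquad\eta=m^{-18}.$$

### *4.1 Selecting and Forcing Coordinates*

**Lemma 3 (selection).** *For $i\in[n]$, let $X_i\subseteq[n]$ have at most $\sigma$ elements. Let each of $A_1,\ldots,A_q\subseteq[n]$ have more than $q^2(\sigma+1)$ elements. Then there are distinct indices $i_1\in A_1,\ldots,i_q\in A_q$ such that $i_c\notin X_{i_a}$ whenever $a\ne c$.*

*Proof.* Choose the indices independently and uniformly. For each ordered pair $a\ne c$, the event $i_c\in X_{i_a}\cup\{i_a\}$ has probability less than $q^{-2}$. The expected number of such events is less than $1$. □

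We say that such a selection *avoids* the sets $X_i$. The next lemma adapts the forcing argument of [5] to majorizers.

**Lemma 4 (forcing).** *Let $T\subseteq[n]$ with $|T|\le2m$. For $i\in T$, let $r_i\ge\max_{j\in T}|W_{ij}|$, and let $E_i$ be the event $|\ell_i(\mathbf x)|\le6mr_i$. There is an admissible $\mathbf d$ with*

$$p(\mathbf d)\le2^{-m}+\mathbb P(\text{fewer than }m\text{ of the events }E_i\text{ fail}).$$

*Proof.* Apply Lemma 2 with unit weights and small $\varepsilon$. For $i\in T$, we obtain $d_i\le2mr_i$ if $r_i>0$, and $d_i<\min_{\mathbf x\in\{-1,1\}^n}|\ell_i(\mathbf x)|$ if $r_i=0$.

Let $\mathbf x$ and $\mathbf x'$ be surviving vertices that agree outside $T$, and suppose that $E_i$ fails at $\mathbf x$. Since $|\ell_i(\mathbf x)-\ell_i(\mathbf x')|\le4mr_i$, both values have the same sign and exceed $d_i$ in absolute value. Survival forces $x_i=x_i'$.

Partition the vertices into classes according to their coordinates outside $T$. If a class contains a survivor at which at least $m$ events fail, then at most a fraction $2^{-m}$ of that class survives. All other survivors are counted by the second term. □

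By Assumption 1, the event $E_i$ is empty when $r_i=0$.

### *4.2 Reduction to Approximate Rank One*

**Definition 2.** The matrix $\mathbf W$ is **approximately of rank one** if there are $\mathbf v\in\mathbb R^n$ and $I\subseteq[n]$ with the following properties:

(A) $|I|\ge n-n/m^3$.

(B) At least $k-2s$ entries of $\mathbf v$ have absolute value at least $1$.

(C) For each $i\in I$ there are $c_i\ne0$ and a set $X_i$ with $|X_i|\le2s$ such that $|W_{ij}/c_i-v_j|\le4\eta$ for all $j\notin X_i$.

**Proposition 1.** *Either $\mathbf W$ is approximately of rank one, or there is an admissible $\mathbf d$ with $p(\mathbf d)=O(m^{40}n^{-3/4})$.*

*Proof.* Let $H_i$ index $k$ entries of largest absolute value in $\mathbf W_i$, and let $r_i$ be the smallest of these absolute values. Call $i$ and $i'$ *aligned* if $r_i,r_{i'}>0$ and there are real numbers $\alpha,\alpha'$ such that $\max\{|\alpha|r_i,|\alpha'|r_{i'}\}=1$ and

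$$|\alpha W_{ij}-\alpha'W_{i'j}|\le\eta\quad\text{for all but at most }s\text{ indices }j.\tag{3}$$

In this case, both $\alpha\mathbf W_i$ and $\alpha'\mathbf W_{i'}$ have at least $k-s$ entries of absolute value at least $1-\eta$.

**Step 1. Rows that are not aligned.** Let $E_i$ be the event $|\ell_i(\mathbf x)|\le6mr_i$. If $i$ and $i'$ are not aligned, then

$$\mathbb P(E_i\cap E_{i'})=O(m^2\eta^{-2}s^{-1}).\tag{4}$$

This is trivial if $r_ir_{i'}=0$. Otherwise, put $\mathbf u_j=(2/\eta)(W_{ij}/r_i,\,W_{i'j}/r_{i'})$. For a unit vector $\mathbf a\in\mathbb R^2$, condition (3) fails for

$$\alpha=\frac{a_1}{r_i\|\mathbf a\|_\infty},\qquad\alpha'=-\frac{a_2}{r_{i'}\|\mathbf a\|_\infty}.$$

Hence more than $s$ indices satisfy $|\mathbf a^T\mathbf u_j|>2\|\mathbf a\|_\infty>1$. On $E_i\cap E_{i'}$, the sum $\sum_jx_j\mathbf u_j$ lies in a fixed square of side $24m/\eta$. Covering this square by unit discs and applying (H) proves (4).

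Suppose that we can select disjoint sets $T_1,T_2$ of size $m$ whose union avoids the sets $H_i$, and such that no member of $T_1$ is aligned with a member of $T_2$. Lemma 4 applies to $T_1\cup T_2$. If fewer than $m$ events fail, then an event holds in each of the two groups. By (4),

$$p(\mathbf d)\le2^{-m}+O(m^4\eta^{-2}s^{-1})=O(m^{40}n^{-3/4}).$$

We may therefore assume that no such selection exists.

**Step 2. A large set of related rows.** If every index were aligned with at most $n/m^3$ indices, we could add those indices to each $H_i$ and obtain a selection from Lemma 3. Thus some $i_0$ is aligned with all members of a set $A$ with $|A|>n/m^3$.

Let $I$ consist of the indices aligned with some member of $A$. Suppose that $|[n]\setminus I|>n/m^3$. Since $4m^2(k+1)<n/m^3$, Lemma 3 would give a selection with $T_1\subseteq A$ and $T_2\subseteq[n]\setminus I$. Hence (A) holds.

**Step 3. Comparing the rows.** Let $\rho>0$ be the $(k-2s)$th largest absolute value in $\mathbf W_{i_0}$, and put $v_j=W_{i_0j}/\rho$. Then (B) holds.

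For $i\in I$, choose $i_1$ aligned with both $i_0$ and $i$. Multiply one of the two relations (3) by a nonzero factor of absolute value at most $1$, so that $\mathbf W_{i_1}$ has the same coefficient in both. The errors remain at most $\eta$. This common multiple of $\mathbf W_{i_1}$ has at least $k-s$ entries of absolute value at least $1-\eta$, because one relation is unchanged.

We obtain nonzero numbers $\gamma_0,\gamma$ with $|\gamma_0W_{i_0j}-\gamma W_{ij}|\le2\eta$ outside a set of at most $2s$ indices. Moreover, $\gamma_0\mathbf W_{i_0}$ has at least $k-2s$ entries of absolute value at least $1-2\eta$. Thus $|\gamma_0|\rho\ge1/2$. Dividing by $|\gamma_0|\rho$ gives (C) with $c_i=\gamma_0\rho/\gamma$. □

### *4.3 The Upper Bound*

Define positive integers $t_i$ by

$$(t_1,\ldots,t_8)=(3,5,7,10,15,22,31,43),\qquad t_{i+2}=2t_i\quad(i\ge7).$$

Summing geometric series gives

$$\omega:=\sum_{i\ge1}\frac1{t_i}=\frac7{10}+\frac17+\frac1{22}+\frac2{31}+\frac2{43}<1,\qquad\sum_{i\ge1}2^{-i}t_i=\frac{753}{128}.\tag{5}$$

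**Theorem 2 (upper bound).** *Under Assumption 1, there is a diagonal $\Lambda\succeq\mathbf Q$ with*

$$N(\Lambda)\le\Big(\frac{753}{128}+o(1)\Big)M_n\qquad(n\to\infty),$$

*uniformly in $\mathbf Q$ and $\mathbf b$. For rational data, such a matrix can be computed in deterministic polynomial time.*

*Proof.* By Lemma 1 and Proposition 1, we may assume that $\mathbf W$ is approximately of rank one. In the notation of Definition 2, let

$$B=\{j\in I:|v_j|\le m^{-12}\}.$$

**Case 1: $|B|\ge n/m^3$.** For $i\in B$ and $j\in B\setminus X_i$, we have $|W_{ij}|\le2m^{-12}|c_i|$. Let $Y_i\subseteq B\setminus X_i$ index $m^{12}$ of these entries with largest absolute value, and now let $r_i=\min_{j\in Y_i}|W_{ij}|$. Lemma 3 gives a set $T\subseteq B$ of size $m$ that avoids the sets $X_i\cup Y_i$. Lemma 4 applies to $T$ with these numbers $r_i$.

Fix $i\in T$ with $r_i>0$. Write $\ell_i=\ell'+\ell''$, where $\ell'=\sum_{j\in Y_i}W_{ij}x_j$. Then $|\ell'|\le2|c_i|$ and $6mr_i\le|c_i|$, so $E_i$ implies $|\ell''|\le3|c_i|$. By (B) and (C), at least $k-4s$ coefficients of $\ell''$ have absolute value at least $|c_i|/2$. Hence (E) gives

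$$\mathbb P(|\ell''|\le3|c_i|)=O(k^{-1/2})=O(m^3n^{-1/2}).$$

Given the coordinates outside $Y_i$, the event $E_i$ confines $\ell'$ to an interval of length $12mr_i$. By (E), its conditional probability is $O(m\cdot m^{-6})$. Thus $\mathbb P(E_i)=O(m^{-2}n^{-1/2})$, and Lemma 4 yields

$$p(\mathbf d)\le2^{-m}+O(m^{-1}n^{-1/2})=o(\beta_n).$$

**Case 2: $|B|<n/m^3$.** We first find a block on which the normalized rows are nearly constant. Let $B_1$ consist of $\lceil n/m^3\rceil$ indices of $I\setminus B$ with smallest $|v_j|$, and put $\rho=\max_{j\in B_1}|v_j|>m^{-12}$. Replace $\mathbf v$ by $\mathbf v/\rho$ and each $c_i$ by $\rho c_i$. The error in (C) is now at most $\xi:=m^{-5}$. Also, $|v_j|\le1$ on $B_1$, while $|v_j|\ge1$ for the $n-o(n)$ indices of $I\setminus(B\cup B_1)$.

By the pigeonhole principle, there is $\theta\in[-1,1]$ such that $|v_j-\theta|\le\xi$ for at least $n/m^8$ indices of $B_1$. Among these, Lemma 3 selects a set $U$ of size $m^4$ that avoids the sets $X_i$. For every $i\in U$,

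$$|W_{ij}/c_i-\theta|\le2\xi\quad\text{for all }j\in U\setminus\{i\},\tag{6}$$

$$|W_{ij}/c_i|\ge1-\xi\quad\text{for at least }n'=n-o(n)\text{ indices }j\notin U.\tag{7}$$

Renumber the coordinates so that $[m]\subseteq U$. Apply Lemma 2 with $T=[m]$, $w_i=1/t_i$ and $\varepsilon=2\xi\min_{i\le m}|c_i|$. By (6),

$$d_i/|c_i|\le(1+2\xi)(\omega t_i-1)+2\xi=(1+2\xi)\omega t_i-1\qquad(i\le m).$$

Define

$$\Sigma=\sum_{j\in U}x_j,\qquad z_i=\theta\Sigma+\frac1{c_i}\Big(b_i+\sum_{j\notin U}W_{ij}x_j\Big).$$

By (6), $|z_i-\ell_i(\mathbf x)/c_i|\le1+2/m$. Put $\omega'=(1+\omega)/2<1$. For large $n$, every surviving vertex satisfies

$$\operatorname{sgn}(c_i)\,x_iz_i\le(1+2\xi)\omega t_i+2/m\le\omega't_i\qquad(i\le m).\tag{8}$$

Condition on $\Sigma$ and on the coordinates outside $U$. This determines every $z_i$, and hence the set $F=\{i\le m:|z_i|>\omega't_i\}$. By (8), survival prescribes $x_i$ for each $i\in F$. The vector $\mathbf x_U$ is conditionally uniform among sign vectors with sum $\Sigma$. Therefore, if $|\Sigma|\le2m^{5/2}$, the conditional probability of survival is at most

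$$\left(\frac{m^4+|\Sigma|}{2(m^4-m)}\right)^{|F|}\le\big(1+O(m^{-1/2})\big)2^{-|F|}.$$

By Hoeffding's inequality, $\mathbb P(|\Sigma|>2m^{5/2})\le2e^{-2m}$.

Since $\sum_{i\in F}2^{-i}\le1-2^{-|F|}$, we have

$$2^{-|F|}\le2^{-m}+\sum_{i\in[m]\setminus F}2^{-i}.$$

Finally, $\omega'<1-\xi$ and $t_i$ is an integer, so (7) and (E) give $\mathbb P(i\notin F)\le t_i\beta_{n'}$. Taking expectations and using (5),

$$p(\mathbf d)\le(1+o(1))\Big(2^{-m}+\beta_{n'}\sum_{i\le m}2^{-i}t_i\Big)+2e^{-2m}\le\Big(\frac{753}{128}+o(1)\Big)\beta_n.$$

**Running time.** To test alignment, we may assume that $\alpha=1/r_i$ or $\alpha'=1/r_{i'}$. The normalization and each inequality in (3) confine the other coefficient to a closed interval, so it suffices to try the endpoints. Lemma 3 is derandomized by conditional expectations, since each bad event involves two choices. The reciprocal of a common denominator of the data is a lower bound on all $|\ell_i(\mathbf x)|$ at vertices. Hence the small parameters in Lemmas 2 and 4 can be chosen with polynomial bit length. The remaining steps use only sorting and rational arithmetic. □

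*Remark 1.* Over positive real sequences with $\sum_i1/t_i\le1$, the minimum of $\sum_i2^{-i}t_i$ is $3+2\sqrt2$. The gap between Theorems 1 and 2 arises because (E) requires integer thresholds, and we do not determine the exact constant. The proof of Theorem 2 needs very large $n$. Its majorizers can also be badly scaled, which Example 2 shows to be unavoidable.

## 5 Sparse Problems

Call $i$ and $j$ *neighbors* if $W_{ij}\ne0$. When this graph is sparse, many coordinates can be forced at once. We use Finner's inequality [3] in the following form. Let $g_i\ge0$ be functions of independent random variables, and suppose that each variable is an argument of at most $K$ of them. Then

$$\mathbb E\prod_ig_i\le\prod_i(\mathbb Eg_i^K)^{1/K}.\tag{9}$$

**Theorem 3 (bounded average degree).**

1. *There is an absolute constant $\Delta_0$ with the following property. If $\Delta\ge\Delta_0$, Assumption 1 holds, and $\mathbf W$ has at most $n\Delta$ nonzero entries, then some diagonal $\Lambda\succeq\mathbf Q$ satisfies*
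$$N(\Lambda)\le2^np(\mathbf d)\le2^n\left(\frac{(\ln\Delta)^8}{\sqrt\Delta}\right)^{n/\Delta}.$$
2. *If $\Delta$ is odd and $\Delta+1$ divides $n$, there is a $\Delta$-regular MAXCUT instance satisfying Assumption 1 for which every diagonal $\Lambda\succeq\mathbf Q$ satisfies*
$$N(\Lambda)\ge2^n\left(\frac1{2\sqrt\Delta}\right)^{n/\Delta}.$$

*Proof.* 1. Put $L=\ln\Delta$, $K=\lceil L^4+L^3\rceil$ and $k=\lceil\Delta/L^6\rceil$.

**Step 1. Sampling weights.** We use a regularized version of the quadratic program of Motzkin and Straus [6]. Let $V$ be the set of indices of degree at most $\Delta L$, so that $|V|\ge(1-1/L)n$. Let $\mathbf A$ be the adjacency matrix on $V$, and let $\mathbf a$ maximize

$$2\mathbf e^T\mathbf a-\mathbf a^T\big(\mathbf A+(\Delta/L)\mathbf I\big)\mathbf a$$

over $\mathbf a\ge\mathbf 0$. The maximum is attained because $\mathbf A$ has nonnegative entries and $\Delta/L>0$. On the support $S$ of $\mathbf a$, optimality gives $(\mathbf A\mathbf a)_j+(\Delta/L)a_j=1$. Hence

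$$(\mathbf A\mathbf a)_j\le1,\qquad a_j\le L/\Delta\qquad(j\in S),\tag{10}$$

and the optimal value is $\mathbf e^T\mathbf a$. Comparison with multiples of $\mathbf e$ yields

$$\mathbf e^T\mathbf a\ge\frac{|V|^2}{n\Delta(1+1/L)}\ge(1-O(1/L))\frac n\Delta.$$

**Step 2. Selecting coordinates.** For $i\in S$, let $H_i$ consist of $k$ neighbors in $S$ with largest $|W_{ij}|$, and let $r_i$ be the smallest of these absolute values. If $i$ has fewer than $k$ neighbors in $S$, let $H_i$ contain all of them and put $r_i=0$.

Form a random set $T_0$ by including each $i\in S$ independently with probability $L^4a_i\le L^5/\Delta$. Keep $i\in T_0$ if $H_i\cap T_0=\emptyset$ and neither $i$ nor any of its neighbors in $S$ has more than $K$ neighbors in $T_0$. Let $T$ be the set of indices kept. By (10) and the Chernoff bound, the probability of discarding $i$, given $i\in T_0$, is at most

$$kL^5/\Delta+(\Delta L+1)e^{-L^2/3}=O(1/L).$$

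We can therefore fix an outcome with $|T|/K\ge(1-O(1/L))n/\Delta$. Every index in $S$ has at most $K$ neighbors in $T$, and $|W_{ij}|\le r_i$ for $i,j\in T$.

**Step 3. Counting.** Take $\varepsilon>0$ smaller than every positive $r_i$ and every value $|\ell_i(\mathbf x)|$ at a vertex. Lemma 2 with unit weights gives $d_i\le Kr_i+\varepsilon$ for $i\in T$. Put $z_i=b_i+\sum_{j\notin T}W_{ij}x_j$. A surviving vertex satisfies $x_iz_i\le2Kr_i+\varepsilon$ for all $i\in T$.

Let $g_i=1$ if $|z_i|\le2Kr_i+\varepsilon$, and let $g_i=1/2$ otherwise. Conditioning on the coordinates outside $T$ gives $p(\mathbf d)\le\mathbb E\prod_{i\in T}g_i$.

Now condition only on the coordinates outside $S$. Each remaining variable is an argument of at most $K$ of the functions $g_i$. If $r_i=0$, then $z_i=\ell_i(\mathbf x)$, so $g_i=1/2$. If $r_i>0$, then $H_i\subseteq S\setminus T$, and (E) bounds the conditional probability of $g_i=1$ by $(2K+1)\beta_k$. By (9), for an absolute constant $C$ and large $\Delta$,

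$$p(\mathbf d)\le\big(2^{-K}+(2K+1)\beta_k\big)^{|T|/K}\le\left(\frac{CL^7}{\sqrt\Delta}\right)^{(1-C/L)n/\Delta}\le\left(\frac{L^8}{\sqrt\Delta}\right)^{n/\Delta}.$$

The last inequality uses $\Delta^{1/L}=e$.

2. As in [5], take disjoint cliques of size $\Delta+1$ with unit weights. Each $\ell_i(\mathbf x)$ is odd, so Assumption 1 holds. Every vertex that is balanced on all cliques is a strict flip minimizer. Thus $p(\mathbf d)\ge\beta_{\Delta+1}^{\,n/(\Delta+1)}$, and the claim follows from $\beta_{\Delta+1}\ge1/(2\sqrt\Delta)$. □

**Corollary 1.** *Let $\Delta\ge\Delta_0$. A quadratic function on $\{-1,1\}^n$ whose graph has average degree at most $\Delta$ has at most $2^n\big((\ln\Delta)^8/\sqrt\Delta\big)^{n/\Delta}$ strict flip minimizers, whether or not Assumption 1 holds.*

*Proof.* A small generic perturbation of $\mathbf b$ enforces Assumption 1 and preserves all strict flip minimizers. These survive every admissible $\mathbf d$, so part 1 of Theorem 3 applies. □

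As $\Delta\to\infty$, this bound equals $2^{n(1-(1/2-o(1))\log_2\Delta/\Delta)}$. The disjoint cliques show that the constant $1/2$ is optimal.
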